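# Beyond the Backward Heat Equation: An Exact Quadratic Rate–Distortion Function and a Universal Lattice Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rate–Distortion (RD) function of a continuous source under mean squared error is explicit as long as the heat equation can be run backward from the source density. For many standard densities this is impossible at every distortion level, and the optimal reconstruction is discrete. We solve one such problem completely. For the hyperbolic secant source, we give the RD function and the optimal test channel in closed form at all distortions, and show that the reconstruction alphabet is exactly a lattice. We then prove that the lattice is universal at low distortion $D$. If the source density is analytic and its nearest complex singularities lie at distance $\delta$ from the real axis, then, under two regularity conditions, the optimal reconstruction is locally a lattice of spacing $\pi D/\delta$, up to a vanishing fraction of defects. The RD function exceeds Shannon's lower bound by $e^{-4\delta^2/D}$, up to powers of $D$. This covers logistic and Student sources and their finite mixtures.

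## 1 Introduction

The RD function $R(D)$ is the least rate at which an *i.i.d.* source can be described within average distortion $D$ (Shannon, 1959; Berger, 1971). It is given by a minimization over test channels, which has rarely been solved. For continuous data under the mean squared error (MSE), Shannon solved the Gaussian case. We know of no other density on the line whose RD function has since been found over the whole range of distortions.

Freirich and Weinberger (2026) recently recast the problem as one of stochastic control. Assuming that the optimal reconstruction has a density, they obtain it from a Backward Heat Equation (BHE) started at the source, and solve Gaussian mixtures and certain band-limited mixtures at low distortion. A nonnegative solution of the BHE writes the source as the sum of a reconstruction and an independent Gaussian noise. This is the classical condition for equality in Shannon's lower bound (SLB).

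A density of that form is an entire function. Hence, for logistic, Student or hyperbolic secant sources, which have complex singularities, the BHE has no such solution for any positive time. The optimal reconstruction is then discrete (Rose, 1994). Discreteness does not say where the reconstruction points are, what their probabilities are, or what rate they achieve.

**In this paper**, we answer these questions, exactly for one source and asymptotically for a class of analytic sources.

**Our contributions:**

1. We give a **closed-form RD function for a non-Gaussian density at every distortion**. For the unit-variance hyperbolic secant source, the RD curve is
$$D=1-\frac{4\tau^2}{\pi^2}\sum_{n\ge1}\frac{n}{\sinh n\tau},\qquad R=\sum_{n\ge1}\Big(\frac{n\tau}{\sinh n\tau}+\log\tanh\frac{n\tau}{2}\Big),\qquad \tau>0. \tag{1}$$
The SLB is tight nowhere on this curve. We also find the optimal reconstruction distribution (Thm. 3.1).

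2. For analytic sources, we determine the **exact exponent of the gap to the SLB** (Thm. 4.1).

3. For the same sources, we prove a **lattice law**, which gives the local number, the spacings and the probabilities of the optimal reconstruction points (Thm. 4.2).

## 2 Preliminaries

### 2.1 Theoretical background

**Rate–distortion theory.** Let $X$ be a real source with positive density $p$, finite variance and finite differential entropy $H(X)$. Rates are in nats. For $D,\epsilon>0$, let
$$R(D)=\min_{\mathbb E(X-\hat X)^2\le D} I(X;\hat X),\qquad L(\epsilon)=\min\Big\{I(X;\hat X)+\frac{\mathbb E(X-\hat X)^2}{2\epsilon}\Big\}.$$
Our $\epsilon$ is that of Freirich and Weinberger (2026), and our $D$ is twice theirs. A constant reconstruction gives $0\le L(\epsilon)\le\operatorname{Var}X/(2\epsilon)$. The SLB is $R_{\rm SLB}(D)=H(X)-\frac12\log(2\pi eD)$.

**Projection onto Gaussian mixtures.** Let $\varphi_\epsilon$ be the $\mathcal N(0,\epsilon)$ density. We use the following standard facts (Berger, 1971; Csiszár, 1974; see also Kostina and Tuncel, 2019, Thm. 1, and Yang et al., 2023). First,
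$$L(\epsilon)=H(X)-\tfrac12\log(2\pi\epsilon)+\Delta(\epsilon),\qquad \Delta(\epsilon)=\min_Q D_{\rm KL}(p\,\|\,Q*\varphi_\epsilon), \tag{2}$$
where $Q$ ranges over probability measures. Second, $Q$ attains this minimum if and only if $q=Q*\varphi_\epsilon$ satisfies
$$c(u):=\int\varphi_\epsilon(x-u)\frac{p(x)}{q(x)}\,dx\le1\qquad\text{for all }u\in\mathbb R. \tag{3}$$
In that case $c$ is entire, $c=1$ on the support of $Q$, and the optimal test channel is $Q(du)\varphi_\epsilon(x-u)/q(x)$, with output law $Q$. The minimizer is unique, because $-\log$ is strictly convex and Gaussian convolution is injective. We denote it by $Q_\epsilon$.

Third, for $0<D<\operatorname{Var}X$ we have $R(D)=\max_{\epsilon>0}\{L(\epsilon)-D/(2\epsilon)\}$, that is,
$$R(D)-R_{\rm SLB}(D)=\max_{\epsilon>0}\Big\{\Delta(\epsilon)-\frac12\Big(\frac D\epsilon-1-\log\frac D\epsilon\Big)\Big\}. \tag{4}$$
The optimal reconstruction distribution at distortion $D$ is $Q_\epsilon$ for a maximizing $\epsilon$. Note that $\Delta$ is nondecreasing, since the class of mixtures in Eq. (2) shrinks as $\epsilon$ grows.

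### 2.2 Related work

**Closed-form solutions.** Xu et al. (2026) collect and extend the solvable pairs of sources and distortion measures. Under absolute error, explicit solutions away from the SLB go back to Tan and Yao (1975). Under MSE, Freirich and Weinberger (2026) and Wang and Gündüz (2026) solve Gaussian mixtures in the range where the SLB is tight. The latter work and Zou et al. (2026) also give expansions near zero rate.

**The low-distortion regime.** The gap to the SLB tends to zero under weak conditions (Linkov, 1965; Linder and Zamir, 1994; Koch, 2016). Kostina (2017) gives polynomial rates of convergence for regular densities. Approximating a smooth density by a Gaussian mixture through a positive approximate deconvolution is a known device in statistics (Kruijer et al., 2010). Our Lemma B.1 carries it up to the largest possible frequency.

**Discrete optimizers.** Discreteness of the reconstruction is due to Fix (1978) for bounded sources, and to Rose (1994) when the SLB is not tight. Bounding the number of atoms by counting the complex zeros of the optimality condition appears in Dytso et al. (2020) and Polyanskiy and Wu (2020). For the Gaussian channel with amplitude constraint $A$, Abbott and Machta (2019) predicted order $A^{4/3}$ atoms. Firdaus et al. (2026) prove the lower bound, and support asymptotics are studied in arXiv:2612.08808 and arXiv:2612.10235. There the discreteness comes from a boundary, which our sources do not have.

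**Theta functions.** The algebra behind Thm. 3.1 has two precedents outside information theory. Janssen and Strohmer (2002) related the Zak transforms of the hyperbolic secant and the Gaussian through a theta function. Askey (1989) studied a reciprocal theta function as a weight in the log-normal moment problem.

## 3 An Exactly Solvable Source

### 3.1 Problem statement and solution

The hyperbolic secant source has density
$$p(x)=\tfrac12\operatorname{sech}(\pi x/2).$$
It is log-concave, with exponential tails, unit variance and characteristic function $\operatorname{sech}\xi$. For variance $\sigma^2$, the distortion is multiplied by $\sigma^2$.

**Theorem 3.1.** *Let $X$ be the hyperbolic secant source, let $\epsilon>0$, and put $\tau=\pi^2\epsilon/2$.*

*(i) The support of $Q_\epsilon$ is the lattice $\pi\epsilon\mathbb Z$. The point $\pi\epsilon n$ has probability*
$$w_n=\frac{\pi\epsilon}{Z}\sum_{j\ge0}(-1)^je^{-\tau[(2j+1)|n|+(j+1/2)^2]},\qquad Z=\prod_{m\ge1}\tanh^2\frac{2m}{\epsilon}. \tag{5}$$

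*(ii) The optimal values are*
$$\Delta(\epsilon)=\log\sum_{m\ge0}e^{-2m(m+1)/\epsilon},\qquad L(\epsilon)=\frac1{2\epsilon}+\log\sum_{n\in\mathbb Z}(-1)^ne^{-\tau n^2}. \tag{6}$$

*(iii) The optimal channel has the distortion and rate in Eq. (1). The map $\tau\mapsto D$ is an increasing bijection of $(0,\infty)$ onto $(0,1)$, so Eq. (1) is the whole RD curve.*

The proof is given in App. A. It multiplies $p$ by a periodic theta function whose zeros cancel the poles of $p$. The product is a Gaussian mixture on a lattice, and the periodicity of $p/q$ makes Eq. (3) easy to verify.

### 3.2 Connection to the backward heat equation

The BHE is $\partial_tp_t=-\frac\epsilon2\partial_x^2p_t$ for $t\in[0,1]$. For $x\ne0$, we may expand
$$p(x)=\sum_{j\ge0}(-1)^je^{-\pi(j+1/2)|x|}.$$
On each half-line, the BHE multiplies the $j$-th exponential by $e^{-\tau(j+1/2)^2}$ in unit time. Eq. (5) therefore says that the optimal reconstruction is obtained by solving the BHE term by term, sampling the result on $\pi\epsilon\mathbb Z$, and normalizing.

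### 3.3 Special cases

**The two ends of the curve.** Letting $\tau\to\infty$ in Eq. (1) gives
$$R(D)\sim\frac{\pi^2(1-D)}{4\log(1/(1-D))}\qquad(D\uparrow1).$$
At the other end, Eqs. (4) and (6) give $R(D)-R_{\rm SLB}(D)\sim e^{-4/D}$ as $D\downarrow0$.

**Vector sources.** The Lagrangian $L$ is additive over independent coordinates and invariant under rotations. Thm. 3.1 thus solves, in any dimension, every rotation of a vector of independent hyperbolic secant and Gaussian coordinates with arbitrary variances. This gives exact non-Gaussian benchmarks for RD estimators at all rates.

## 4 The Lattice Law for Analytic Sources

### 4.1 Problem statement

Let $p$ be a positive density with finite variance. We assume that there are constants $\delta>0$ and $M\ge1$ with the following properties.

**Assumption S1:** $p$ extends holomorphically to the strip $|\operatorname{Im}z|<\delta$, and for real $x,t$ and $|y|<\delta$,
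$$|p(x+t+iy)|\le Me^{M|t|}(1-|y|/\delta)^{-M}p(x).$$

**Assumption S2:** The windowed transform $T(\xi)=\int p(x)e^{i\xi x-x^2/2}dx$ satisfies
$$\sup_{\xi\ge\Omega}|T(\xi)|\ge\Omega^{-M}e^{-\delta\Omega}\qquad\text{for all large }\Omega.$$

S1 allows singularities of finite order on the boundary of the strip. S2 requires that they are present and visible at all large frequency scales. Taking $y=0$ in S1 shows that $p$ is bounded, and that $p(x)$ is at least a constant times $e^{-M|x|}$. In particular, $H(X)$ is finite.

**Theorem 4.1.** *Under S1 and S2, $R(D)>R_{\rm SLB}(D)$ for all $0<D<\operatorname{Var}X$. There is a constant $C$ such that, for all small $D$,*
$$D^{C}e^{-4\delta^2/D}\le R(D)-R_{\rm SLB}(D)\le D^{-C}e^{-4\delta^2/D}.$$

**Theorem 4.2.** *Assume S1 and S2, and let $I$ be a bounded interval. There is a constant $C$ such that the following holds for all small $D$. The optimal reconstruction distribution $Q$ at distortion $D$ has a locally finite support $S$, each $u\in S\cap I$ has a successor $u^+$ in $S$, and*
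$$\sum_{u\in S\cap I}\left(\Big|u^+-u-\frac{\pi D}{\delta}\Big|+\Big|Q(\{u\})-\frac{\pi D}{\delta}p(u)\Big|\right)\le D\,e^{C\sqrt{\log(1/D)}}. \tag{7}$$
*In particular,*
$$\#(S\cap I)=\frac{\delta|I|}{\pi D}+O\big(e^{C\sqrt{\log(1/D)}}\big).$$

The proofs are given in Apps. B and C. The sum in Eq. (7) has order $1/D$ terms, yet its total is only $D^{1-o(1)}$, little more than one spacing. The spacing depends on the source only through $\delta$, and is the same where $p$ is large as where it is small. It is also much finer than the step $\sqrt{12D}$ of a uniform scalar quantizer.

**Fourier interpretation.** The following heuristic explains the constant. The formal solution of the BHE has Fourier transform $\hat p(\xi)e^{\epsilon\xi^2/2}$ (Freirich and Weinberger, 2026, Eq. (19)), of modulus about $e^{-\delta|\xi|+\epsilon\xi^2/2}$. This returns to $1$ at $\xi=2\delta/\epsilon$. A characteristic function of modulus $1$ at that frequency belongs to a law on a lattice of spacing $\pi\epsilon/\delta$, and $\epsilon\approx D$.

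### 4.2 Special cases

The following sources satisfy S1 and S2. Here $\hat p(\xi)=\mathbb Ee^{i\xi X}$.

| Source | $p(x)\propto$ | $\hat p(\xi)$ as $\xi\to\infty$ | $\delta$ | Spacing | Gap to SLB, up to powers of $D$ |
|---|---|---|---|---|---|
| Hyperbolic secant | $\operatorname{sech}(\pi x/2)$ | $2e^{-\xi}$ | $1$ | $\pi D$ | $e^{-4/D}$ |
| Logistic | $\operatorname{sech}^2(x/2)$ | $2\pi\xi e^{-\pi\xi}$ | $\pi$ | $D$ | $e^{-4\pi^2/D}$ |
| Student, $\nu>2$ | $(\nu+x^2)^{-(\nu+1)/2}$ | $c_\nu\xi^{(\nu-1)/2}e^{-\sqrt\nu\xi}$ | $\sqrt\nu$ | $\pi D/\sqrt\nu$ | $e^{-4\nu/D}$ |

So does every finite mixture of shifted and scaled copies of these sources, with $\delta$ the smallest value among the components.

To verify S1, note that each $\log p$ in the table is Lipschitz, and that
$$|\cosh(x+iy)|\ge|\cos y|\cosh x,\qquad \operatorname{Re}\big(\nu+(x+iy)^2\big)\ge(1-y^2/\nu)(\nu+x^2).$$
The inequality in S1 is preserved under finite mixtures.

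To verify S2, note that such a mixture has
$$\hat p(\xi)=\xi^\alpha e^{-\delta\xi}\Big(\sum_jc_je^{ix_j\xi}+o(1)\Big),$$
with finitely many distinct $x_j$ and with $c_j>0$. Since $T(\xi)=\int\hat p(\xi+\eta)\varphi_1(\eta)d\eta$, dominated convergence gives the same expansion for $T$, with $c_j$ replaced by $c_je^{(\delta-ix_j)^2/2}$. A nonzero trigonometric sum is almost periodic, so its modulus exceeds a fixed positive constant somewhere in every interval of some fixed length. This gives S2.

## 5 Conclusion

We studied quadratic RD problems for which the backward heat equation has no nonnegative solution. The hyperbolic secant source is solvable at every distortion, and its reconstruction alphabet is a lattice. For a class of analytic sources the same lattice appears at low distortion, and the distance to the nearest complex singularity determines both its spacing and the exponent of the gap to the SLB. Our results do not cover non-analytic densities, such as the Laplacian, or general vector sources.

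## References

- M. C. Abbott and B. B. Machta (2019). A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit. *J. Stat. Phys.* 176.
- R. Askey (1989). Orthogonal polynomials and theta functions. *Proc. Sympos. Pure Math.* 49, Part 2.
- T. Berger (1971). *Rate Distortion Theory*. Prentice-Hall.
- I. Csiszár (1974). On an extremum problem of information theory. *Studia Sci. Math. Hungar.* 9.
- A. Dytso, S. Yagli, H. V. Poor and S. Shamai (2020). The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points. *IEEE Trans. Inf. Theory* 66.
- I M. T. H. Firdaus, L. Barletta and A. Dytso (2026). An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel. arXiv:2612.01667.
- S. L. Fix (1978). Rate distortion functions for squared error distortion measures. *Proc. 16th Allerton Conf.*
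- D. Freirich and N. Weinberger (2026). An optimal diffusion approach to quadratic rate–distortion problems: New solution and approximation methods. *ICLR*.
- A. J. E. M. Janssen and T. Strohmer (2002). Hyperbolic secants yield Gabor frames. *Appl. Comput. Harmon. Anal.* 12.
- T. Koch (2016). The Shannon lower bound is asymptotically tight. *IEEE Trans. Inf. Theory* 62.
- V. Kostina (2017). Data compression with low distortion and finite blocklength. *IEEE Trans. Inf. Theory* 63.
- V. Kostina and E. Tuncel (2019). Successive refinement of abstract sources. *IEEE Trans. Inf. Theory* 65.
- W. Kruijer, J. Rousseau and A. van der Vaart (2010). Adaptive Bayesian density estimation with location-scale mixtures. *Electron. J. Stat.* 4.
- T. Linder and R. Zamir (1994). On the asymptotic tightness of the Shannon lower bound. *IEEE Trans. Inf. Theory* 40.
- Yu. N. Linkov (1965). Evaluation of $\varepsilon$-entropy of random variables for small $\varepsilon$. *Probl. Inf. Transm.* 1.
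- B. F. Logan (1983). Extremal problems for positive-definite bandlimited functions II. *SIAM J. Math. Anal.* 14.
- Y. Polyanskiy and Y. Wu (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.
- K. Rose (1994). A mapping approach to rate-distortion computation and analysis. *IEEE Trans. Inf. Theory* 40.
- H. H. Tan and K. Yao (1975). Evaluation of rate-distortion functions for a class of independent identically distributed sources under an absolute-magnitude criterion. *IEEE Trans. Inf. Theory* 21.
- W. Wang and D. Gündüz (2026). Rate-distortion theory of Gaussian mixtures via posterior label sampling. arXiv:2610.15549.
- D. Xu, Y. Huang and X. You (2026). A constructive theory of closed-form rate-distortion functions. arXiv:2611.16253.
- Y. Yang, S. Eckstein, M. Nutz and S. Mandt (2023). Estimating the rate-distortion function by Wasserstein gradient descent. *NeurIPS*.
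- J. Zou, T. Shan, L. Fan, J. Gao and J. Wang (2026). The first phase transition in rate-distortion theory with Bregman losses: Support bifurcation near zero rate. arXiv:2612.40972.
- Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel (2026). arXiv:2612.08808.
- Support asymptotics of the capacity-achieving input distribution for the amplitude-constrained Gaussian channel via heat flow (2026). arXiv:2612.10235.

## A Proof of Thm. 3.1

Put $a=\pi\epsilon$ and define the positive, $a$-periodic function
$$\Theta(x)=a\sum_{n\in\mathbb Z}\varphi_\epsilon\big(x-(n+\tfrac12)a\big). \tag{8}$$
Let $Z=\int p\,\Theta$ and $q=p\,\Theta/Z$. Step 3 shows that this $Z$ is the product in Eq. (5).

**Step 1: $q$ is a Gaussian mixture on $a\mathbb Z$.** Let $z=e^{\pi x}$ and $\rho=e^{-2\tau}$. Then
$$p(x)=\frac1{z^{1/2}+z^{-1/2}},\qquad \varphi_\epsilon(x-\nu a)=\varphi_\epsilon(x)e^{-\tau\nu^2}z^\nu\quad(\nu\in\mathbb R).$$
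Jacobi's triple product identity gives
$$\sum_{n\in\mathbb Z}e^{-\tau(n+1/2)^2}z^{n+1/2}=(z^{1/2}+z^{-1/2})\;e^{-\tau/4}\prod_{m\ge1}(1-\rho^m)(1+\rho^mz)(1+\rho^m/z).$$
Write the factor following $(z^{1/2}+z^{-1/2})$ as $\sum_nb_nz^n$. From the product, $b_n=b_{-n}>0$ and $b_n\to0$. Comparing coefficients gives $b_n+b_{n+1}=e^{-\tau(n+1/2)^2}$, and hence
$$b_n=\sum_{j\ge0}(-1)^je^{-\tau(|n|+j+1/2)^2}.$$
The left side of the triple product identity is $\Theta/(a\varphi_\epsilon)$. Therefore
$$p(x)\Theta(x)=a\varphi_\epsilon(x)\sum_nb_nz^n=a\sum_nb_ne^{\tau n^2}\varphi_\epsilon(x-na).$$
Thus $q=Q*\varphi_\epsilon$, where $Q$ gives mass $w_n=ab_ne^{\tau n^2}/Z>0$ to $na$. These masses sum to $\int q=1$, and they have the form in Eq. (5).

**Step 2: $Q$ is optimal.** Put $\omega=2\pi/a=2/\epsilon$, $s=e^{-2/\epsilon}$, and $P_\pm=\prod_{m\ge1}(1\pm s^{2m})$. Poisson summation and the triple product give
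$$\Theta(x)=\sum_{m\in\mathbb Z}(-1)^ms^{m^2}e^{im\omega x}=P_-\prod_{m\ge1}(1-s^{2m-1}e^{i\omega x})(1-s^{2m-1}e^{-i\omega x}). \tag{9}$$
Expanding each reciprocal factor as a geometric series shows that $1/\Theta$ has nonnegative, summable Fourier coefficients. The same is then true of $c=Z\,\varphi_\epsilon*(1/\Theta)$. Hence $c(u)\le c(0)$ for all real $u$, with equality on $a\mathbb Z$. Since $\int c\,dQ=\int p=1$, we get $c(0)=1$. Eq. (3) holds, so $Q=Q_\epsilon$.

**Step 3: the normalization.** The equality $c(0)=1$ reads $1/Z=\int G$, where $G=\varphi_\epsilon/\Theta$. By Step 1, $1/G$ is a series in half-integer powers of $e^{\pi x}$, so $G(x+2i)=-G(x)$. By Eq. (9), the zeros of $\Theta$ with $0\le\operatorname{Im}x\le2$ are the simple zeros $i+a\mathbb Z$, and
$$\Theta'(i)=i\omega P_-^3,\qquad \Theta(i+a/2)=2P_-P_+^2. \tag{10}$$
Integrate $G$ around the rectangle of height $2$ with vertical sides at $\operatorname{Re}x=\pm(N+\frac12)a$. By periodicity, $|\Theta|$ is bounded below on these sides, so their contribution vanishes as $N\to\infty$. We obtain
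$$\frac2Z=\frac{2\pi i}{\Theta'(i)}\sum_n\varphi_\epsilon(i+na)=\frac{2\pi i\,\Theta(i+a/2)}{a\,\Theta'(i)}=\frac{2P_+^2}{P_-^2}.$$
So $Z=P_-^2/P_+^2=\prod_m\tanh^2(2m/\epsilon)$, which proves (i).

**Step 4: the value.** Take logarithms in Eq. (9) and use $\mathbb E\cos(j\omega X)=\operatorname{sech}(j\omega)=2s^j/(1+s^{2j})$. This gives
$$\mathbb E\log\Theta(X)=\log P_--4\sum_{j\ge1}\frac{s^{2j}}{j(1-s^{4j})}=\log P_-+4\log\prod_{m\ge1}(1-s^{4m-2}).$$
By Euler's identity, the last product equals $1/P_+$. Hence, by Eq. (10),
$$\Delta(\epsilon)=\log Z-\mathbb E\log\Theta(X)=\log(P_-P_+^2)=\log\frac{\Theta(i+a/2)}2.$$
Evaluating $\Theta(i+a/2)$ once from the series in Eq. (9) and once from Eq. (8), we find
$$e^{\Delta(\epsilon)}=\sum_{m\ge0}s^{m(m+1)}=\frac{\sqrt{2\pi\epsilon}}4\,e^{1/(2\epsilon)}K(\tau),\qquad K(\tau)=\sum_{n\in\mathbb Z}(-1)^ne^{-\tau n^2}.$$
Eq. (2) now gives $L(\epsilon)=H(X)-\log4+1/(2\epsilon)+\log K(\tau)$. As $\epsilon\to\infty$ we have $L\to0$ and $K\to1$, so $H(X)=\log4$. This proves (ii).

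**Step 5: the curve.** As a function of $\beta=1/(2\epsilon)=\pi^2/(4\tau)$, $L$ is a minimum of affine functions. It is therefore concave, and the distortion of the optimal channel is a supergradient. Since $L=\beta+\log K(\tau)$ is differentiable,
$$D=\frac{dL}{d\beta}=1-\frac{4\tau^2}{\pi^2}(\log K)'(\tau),\qquad R=L-\beta D=\log K(\tau)+\tau(\log K)'(\tau).$$
Gauss's identity $K(\tau)=\prod_{n\ge1}\tanh(n\tau/2)$ yields Eq. (1). The function $L$ is real analytic and not affine in $\beta$, so $D$ is strictly increasing in $\tau$. Eq. (1) gives $D\to1$ as $\tau\to\infty$. As $\tau\to0$, Eqs. (2) and (6) give $\beta D\le L=O(\log\beta)$, so $D\to0$. $\square$

## B Proof of Thm. 4.1

### B.1 Notation and wave packets

In Apps. B and C, $\epsilon$ is small, $Q=Q_\epsilon$, $q=Q*\varphi_\epsilon$, and
$$\Lambda=\log\frac1\epsilon,\qquad\omega=\frac{2\delta}\epsilon,\qquad a=\frac{2\pi}\omega,\qquad s=e^{-2\delta^2/\epsilon}=e^{-\delta\omega}=e^{-\epsilon\omega^2/2}.$$
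Constants $C$ do not depend on $\epsilon$ and may change from line to line. We write $Y\lesssim Y'$ for $Y\le\epsilon^{-C}Y'$. Define
$$h=1-p/q,\qquad v=\varphi_\epsilon*h=1-c.$$
By Eq. (3), $v$ is entire, $v\ge0$ on $\mathbb R$, and $v=0$ on the support of $Q$.

Let $g_{\xi,\sigma}(t)=e^{i\xi t-t^2/(2\sigma)}$. For $\sigma>\epsilon$, a Gaussian integral gives
$$\varphi_\epsilon*g_{\lambda\xi,\sigma-\epsilon}=\lambda^{-1/2}e^{-\lambda\epsilon\xi^2/2}\,g_{\xi,\sigma},\qquad\lambda=\frac\sigma{\sigma-\epsilon}. \tag{11}$$
Since $p$ has an exponential lower bound, $|g_{\xi,\sigma}|\le Cp$ for $\sigma\le5$.

Put $T_\sigma(x,\xi)=\int p(x+t)g_{\xi,\sigma}(t)\,dt$, so that $T=T_1(0,\cdot)$. Shift the contour to $\operatorname{Im}t=\delta\xi/(1+|\xi|)$ and apply S1. Uniformly for $\sigma\in[\frac12,2]$, this gives the first relation below, and Fourier inversion gives the second:
$$|T_\sigma(x,\xi)|\le Cp(x)(1+|\xi|)^Me^{-\delta|\xi|},\qquad\frac1{2\pi}\int T_\sigma(x,\xi)\,d\xi=p(x). \tag{12}$$

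### B.2 The upper bound

We first solve the BHE up to a frequency just below $\omega$.

**Lemma B.1.** *Fix $A\ge2(M+2)/\delta$. Let $k=\omega-A\Lambda$ and $\lambda=1/(1-\epsilon)$, and define*
$$B(x,\xi)=\lambda^{1/2}e^{\lambda\epsilon\xi^2/2}\,T_{1-\epsilon}(x,\lambda\xi),\qquad r(x)=\frac1{2\pi}\int_{-k}^kB(x,\xi)\,d\xi.$$
*Then $r$ is real and, uniformly in $x$,*
$$r=(1+O(\epsilon))\,p,\qquad|\varphi_\epsilon*r-p|\lesssim s\,p,\qquad\int_{-k}^k|\xi B(x,\xi)|\,d\xi=O(1).$$

*Proof.* The function $r$ is real because $B(x,-\xi)=\overline{B(x,\xi)}$. For $|\xi|\le k$,
$$\delta|\xi|-\frac{\epsilon\xi^2}2=\frac\epsilon2|\xi|(\omega-|\xi|)\ge\frac\delta2\min\{|\xi|,A\Lambda\}.$$
By Eq. (12), therefore,
$$|B(x,\xi)|\le Cp(x)(1+|\xi|)^Me^{-(\delta/2)\min\{|\xi|,A\Lambda\}}.$$
In particular, $|B|\le C\epsilon^2p(x)$ for $A\Lambda\le|\xi|\le k$. Since $k=O(1/\epsilon)$ and $p$ is bounded, the third claim follows.

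For the first claim, compare $r(x)$ with $p(x)=\frac\lambda{2\pi}\int T_{1-\epsilon}(x,\lambda\xi)\,d\xi$. The range $|\xi|>A\Lambda$ contributes $O(\epsilon)p(x)$ to each integral. On $|\xi|\le A\Lambda$ we have $\lambda^{1/2}e^{\lambda\epsilon\xi^2/2}-\lambda=O(\epsilon(1+\xi^2))$, so this range contributes $O(\epsilon)p(x)$ to their difference.

Finally, Eq. (11) with $\sigma=1$ gives $\varphi_\epsilon*B(\cdot,\xi)=T_1(\cdot,\xi)$. Hence
$$|\varphi_\epsilon*r-p|(x)\le\frac1{2\pi}\int_{|\xi|>k}|T_1(x,\xi)|\,d\xi\le Ck^Me^{-\delta k}p(x)\lesssim s\,p(x).\qquad\square$$

**Lemma B.2.** *Let $\chi^2=\int h^2q$. Then*
$$\Delta(\epsilon)\le\chi^2\lesssim s^2,\qquad\|q-p\|_1\lesssim s,\qquad\int|h|\,p\lesssim s,\qquad\int v\,p\lesssim s^2.$$

*Proof.* Take $r$ from Lemma B.1 with $A=2(M+2)/\delta$, and let $q_0=\varphi_\epsilon*r$. Then $r\ge p/2$ and $|q_0-p|\le\kappa p$, where $\kappa\lesssim s$ and $\kappa\le\frac12$. By Eq. (3), $\int pq_0/q=\int c\,r\le\int r<\infty$. So $\chi^2=\int p^2/q-1$ is finite.

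From $p=q-hq$ and $\int hq=0$ we get
$$\int hp=-\chi^2,\qquad\|q-p\|_1\le\chi,\qquad\int|h|\,p\le\chi+\chi^2.$$
Therefore
$$0\le\int v\,r=\int h\,q_0\le-\chi^2+\kappa(\chi+\chi^2).$$
This gives $\chi\le2\kappa$ and $\int v\,r\le2\kappa^2$. The claims follow, since $\Delta(\epsilon)=\int p\log(p/q)\le\chi^2$. $\square$

### B.3 The lower bound

Just above the frequency $\omega$, no Gaussian mixture can follow the source.

**Lemma B.3.** *There is $\xi_0=\omega+O(\Lambda)$ such that $\big|\int(q-p)\,g_{\xi_0,1}\big|\gtrsim s$.*

*Proof.* Apply S2 with $\Omega=\omega+(M+1)\Lambda/\delta$. It gives $\xi_0\ge\Omega$ with $|T(\xi_0)|\ge C^{-1}\epsilon^{2M+1}s$. Eq. (12) then forces $\xi_0=\omega+O(\Lambda)$. On the other hand, Eq. (11) with $\sigma=1+\epsilon$ gives
$$\Big|\int q\,g_{\xi_0,1}\Big|=\Big|\int\varphi_\epsilon*g_{\xi_0,1}\,dQ\Big|\le e^{-\epsilon\Omega^2/(2(1+\epsilon))}\le C\epsilon^{2M+2}s.$$
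For small $\epsilon$, this is at most $|T(\xi_0)|/2$. $\square$

*Proof of Thm. 4.1.* Lemma B.3 gives $\|q-p\|_1\gtrsim s$. With Pinsker's inequality and Lemma B.2, we obtain
$$s^2\lesssim\Delta(\epsilon)\lesssim s^2. \tag{13}$$
Since $\Delta$ is nondecreasing, it is positive everywhere. By Eq. (4), $R(D)-R_{\rm SLB}(D)\ge\Delta(D)>0$.

Now let $\epsilon$ be a maximizer in Eq. (4). Since $R_{\rm SLB}(D)\le R(D)\le L(\epsilon)\le\operatorname{Var}X/(2\epsilon)$, we have $\epsilon\to0$ as $D\to0$. The maximum is nonnegative, so $D/\epsilon-1-\log(D/\epsilon)\le2\Delta(\epsilon)$. Hence
$$|D/\epsilon-1|\lesssim s. \tag{14}$$
In particular, $1/\epsilon-1/D\to0$. The theorem follows from Eq. (13) and the bounds $\Delta(D)\le R(D)-R_{\rm SLB}(D)\le\Delta(\epsilon)$. $\square$

## C Proof of Thm. 4.2

We show that $Q$ has at most about $1/a$ atoms per unit length, and that no gap between atoms is much longer than $a$. Together, these bounds force almost all gaps to be close to $a$. Below, $E$ denotes a quantity of the form $e^{C\sqrt\Lambda}$.

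### C.1 Counting the atoms

**Lemma C.1.** *The support $S$ of $Q$ is locally finite. For each fixed smooth, compactly supported $\zeta\ge0$,*
$$\sum_{u\in S}\zeta(u)\le\frac1a\int\zeta+E.$$

*Proof.* Let $f(z)=v(z)e^{-z^2/8}$. We bound $f$ from above on a strip, show that the bound is nearly attained at one interior point, and then count zeros.

**Step 1: an upper bound.** Let $\hat f(\eta)=\int v\,g_{\eta,4}$ and $\lambda=1+\epsilon/4$. Then
$$|\hat f(\eta)|\lesssim\min\{s^2,\ s\,e^{-\epsilon\eta^2/(2\lambda)}\}.$$
The first bound follows from $v\ge0$ and $\int vp\lesssim s^2$. The second follows from $\hat f(\eta)=\int h\,(\varphi_\epsilon*g_{\eta,4})$, Eq. (11) with $\sigma=4+\epsilon$, and $\int|h|p\lesssim s$.

The formula $f(z)=\frac1{2\pi}\int\hat f(\eta)e^{-i\eta z}d\eta$ thus holds for all complex $z=x+iy$. Let $|y|\le2\delta$. The range $|\eta|\le\omega$ contributes $\lesssim s^2e^{\omega|y|}$. For $|\eta|=\omega+t$ with $t\ge0$, we use $\epsilon\omega=2\delta$ to get
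$$-\frac{\epsilon\eta^2}{2\lambda}+|y\eta|\le-\frac{2\delta^2}\epsilon+\omega|y|+C+C\epsilon t-\frac{\epsilon t^2}4.$$
So this range also contributes $\lesssim s^2e^{\omega|y|}$. Hence, for some constant $C_0$, the function
$$F(z)=\epsilon^{C_0}s^{-2}e^{i\omega z}f(z)$$
satisfies $|F|\le1$ on the strip $0\le y\le2\delta$.

**Step 2: a lower bound at one point.** Since $q-p=hp+h^2q$, Lemmas B.2 and B.3 give $|\int h\,p\,g_{\xi_0,1}|\gtrsim s$. Let $J(\xi)=\int h\,g_{\xi,2}$. Fourier inversion of $p(x)e^{-x^2/4}$ gives
$$\int h\,p\,g_{\xi_0,1}=\frac1{2\pi}\int T_2(0,\eta)\,J(\xi_0-\eta)\,d\eta.$$
Here $|J|\lesssim s$, and $T_2(0,\cdot)$ decays exponentially. For $C$ large, the range $|\eta|>C\Lambda$ therefore contributes less than half of the modulus of the left side. It follows that $|J(\xi_1)|\gtrsim s$ for some $\xi_1=\omega+O(\Lambda)$.

Apply Eq. (11) with $\sigma=2$, and put $\xi_2=2\xi_1/(2-\epsilon)=\omega+O(\Lambda)$. The damping factor in Eq. (11) is $\gtrsim s$, so
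$$\Big|\int v\,g_{\xi_2,2-\epsilon}\Big|\gtrsim s^2.$$
The integrand equals $f(z)e^{i\xi_2z-\mu z^2}$, where $\mu=\frac1{2(2-\epsilon)}-\frac18\in[\frac18,\frac14]$. Move the contour to $\operatorname{Im}z=\delta$. Since $e^{\delta(\omega-\xi_2)}\lesssim1$, we obtain
$$\int|F(x+i\delta)|\,e^{-x^2/8}\,dx\gtrsim1.$$
Thus $|F(x_*+i\delta)|e^{-x_*^2/16}\gtrsim1$ for some real $x_*$. As $|F|\le1$, this implies both
$$-\log|F(x_*+i\delta)|\le C\Lambda\qquad\text{and}\qquad|x_*|\le C\sqrt\Lambda. \tag{15}$$

**Step 3: the zeros.** Fix $0\le y\le\delta/2$, and consider the strip $y<\operatorname{Im}z<2\delta-y$, of half-width $b=\delta-y$. Its harmonic measure seen from $x_*+i\delta$ has density $\frac1{4b}\operatorname{sech}\frac{\pi(x-x_*)}{2b}$ on each boundary line. The function $\log|F|$ is subharmonic and nonpositive there, so
$$\int\big|\log|F(x+iy)|\big|\;\frac1{4b}\operatorname{sech}\frac{\pi(x-x_*)}{2b}\,dx\le-\log|F(x_*+i\delta)|.$$
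By Eq. (15), uniformly in $y\in[0,\delta/2]$,
$$\int_{\operatorname{supp}\zeta}\big|\log|F(x+iy)|\big|\,dx\le E. \tag{16}$$

Let $U(x+iy)=\log|F(x+i|y|)|$. Since $f$ is real on $\mathbb R$, we have $U=\log|f|-\omega|y|+\text{const}$. By Eq. (15), $f$ is not identically zero, so $S$ is locally finite. The distributional Laplacian of $U$ is $2\pi$ times the counting measure of the zeros of $f$, minus $2\omega$ times length measure on the real axis. Every $u\in S$ is a zero of multiplicity at least two, because $v\ge0$ on $\mathbb R$.

Test this Laplacian against $\zeta(x)\psi(y)$, where $\psi\ge0$ is smooth, supported in $(-\delta/2,\delta/2)$, and $\psi(0)=1$. Eq. (16) gives
$$4\pi\sum_{u\in S}\zeta(u)\le2\omega\int\zeta+CE.$$
Since $\omega/(2\pi)=1/a$, this is the claim. $\square$

### C.2 Bounding the gaps and the masses

**Lemma C.2.** *Uniformly for $x$ in a fixed compact set,*
$$Q(\{x\})\le a\,p(x)+C\epsilon^2\Lambda,\qquad\operatorname{dist}(x,S)\le\frac a2+C\epsilon^2\Lambda.$$

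*Proof.* Let $W(x,\xi)=\int g_{\xi,1}(u-x)\,Q(du)$ and $\lambda=1/(1-\epsilon)$. By Eq. (11),
$$W(x,\xi)=\lambda^{1/2}e^{\lambda\epsilon\xi^2/2}\int q(x+t)\,g_{\lambda\xi,1-\epsilon}(t)\,dt.$$
This is the definition of $B(x,\xi)$ with $q$ in place of $p$. By Lemma B.2, $\|q-p\|_1\le\epsilon^{-C_1}s$ for some constant $C_1$. So, for $|\xi|\le k=\omega-A\Lambda$,
$$|W(x,\xi)-B(x,\xi)|\le C\epsilon^{2\delta A-C_1}.$$
Fix $A$ so large that this is $O(\epsilon^2)$ and Lemma B.1 applies.

Let $\Phi(t)=\frac1{2\pi}\int_{-1}^1m(\xi)e^{i\xi t}d\xi$, with $m$ Lipschitz. Since $m(\xi/k)=m(0)+O(\epsilon|\xi|)$, Lemma B.1 gives the quadrature formula
$$k\int\Phi\big(k(u-x)\big)e^{-(u-x)^2/2}\,Q(du)=\frac1{2\pi}\int_{-k}^km(\xi/k)\,W(x,\xi)\,d\xi=m(0)\,p(x)+O(\epsilon). \tag{17}$$
Note also that $2\pi/k=a+O(\epsilon^2\Lambda)$.

For the first bound, take the Fejér kernel, $m(\xi)=1-|\xi|$. Then $\Phi\ge0$ and $\Phi(0)=1/(2\pi)$, so Eq. (17) gives $kQ(\{x\})/(2\pi)\le p(x)+O(\epsilon)$.

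For the second bound, we use the classical extremal functions (cf. Logan, 1983)
$$\Phi_0(t)=\frac{1+\cos t}{\pi^2-t^2},\qquad\Phi_1(t)=\frac{1+\cos t}{(\pi^2-t^2)^2}.$$
The function $\Phi_0$ corresponds to $m_0(\xi)=\sin\pi|\xi|$, so $m_0(0)=0$. The function $\Phi_1\ge0$ is entire of exponential type $1$, and $(1+|t|)\Phi_1$ is integrable. By the Paley–Wiener theorem, it corresponds to a Lipschitz $m_1$ supported in $[-1,1]$, with $m_1(0)=\int\Phi_1>0$.

Apply Eq. (17) to both, and form
$$\Phi=\Phi_0+C_2\epsilon\,\Phi_1=(\pi^2+C_2\epsilon-t^2)\,\Phi_1.$$
Since $p$ is bounded below on the compact set, the right side of Eq. (17) is positive for a large constant $C_2$ and small $\epsilon$. But $\Phi(t)\le0$ when $t^2\ge\pi^2+C_2\epsilon$. So some $u\in S$ satisfies
$$|u-x|<\frac{\sqrt{\pi^2+C_2\epsilon}}k=\frac a2+O(\epsilon^2\Lambda).\qquad\square$$

### C.3 Conclusion of the proof

Fix a smooth, compactly supported $\zeta\ge0$ with $\zeta=1$ on $I$. Apply Lemma C.2 on a compact interval containing $\operatorname{supp}\zeta$ in its interior. Every $u\in S$ near $\operatorname{supp}\zeta$ then has a successor $u^+$. Taking $x$ to be the midpoint of a gap, and then $x=u$, gives
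$$a-(u^+-u)\ge-C\epsilon^2\Lambda,\qquad a\,p(u)-Q(\{u\})\ge-C\epsilon^2\Lambda. \tag{18}$$

The gaps are $O(\epsilon)$, so a Riemann sum gives
$$\sum_{u\in S}\zeta(u)(u^+-u)=\int\zeta+O(\epsilon).$$
Since $|\varphi_\epsilon*\zeta-\zeta|\le C\epsilon$ and $\|q-p\|_1\lesssim s$, we also have
$$\sum_{u\in S}\zeta(u)\,Q(\{u\})=\int\zeta p+O(\epsilon).$$
Compare these two identities with Lemma C.1, applied to $\zeta$ and to $\zeta p$. We obtain
$$\sum_{u\in S}\zeta(u)\big[a-(u^+-u)\big]\le\epsilon E,\qquad\sum_{u\in S}\zeta(u)\big[a\,p(u)-Q(\{u\})\big]\le\epsilon E.$$
By Eq. (18) and the bound $\sum_{u\in S}\zeta(u)=O(1/\epsilon)$, the negative terms in each sum total $O(\epsilon\Lambda)$ in absolute value. Hence both inequalities remain true with absolute values around the brackets, after enlarging the constant in $E$.

Finally, let $\epsilon$ be a maximizer in Eq. (4) for the given $D$. By Eq. (14), replacing $a=\pi\epsilon/\delta$ by $\pi D/\delta$ changes the $O(1/\epsilon)$ terms by an exponentially small total. This proves Eq. (7). The count of atoms follows from Eq. (7) and $\sum_{u\in S\cap I}(u^+-u)=|I|+O(D)$. $\square$
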